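# The Price of an Unknown Noise Density in Identifying Rectangular Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block of $m$ consecutive observations out of $n$ is shifted by an unknown amount, and its support is to be identified. For Gaussian noise, Kou showed that this becomes possible at signal-to-noise ratio $\sqrt{2\log(en/m)}$, up to any diverging additive term, even when $m$ is a power of $n$. We determine how far this extends to i.i.d. noise with an unknown density. The density ranges over a class defined by moment bounds on its score, and $\log^7n\le m\le n^{1-\kappa}$. With the signal-to-noise ratio measured in Hellinger distance, the minimax boundaries for detection and for identification both have the form
$$\sqrt{2\log(en/m)+\Theta\big(\min\{m/n^{2/3},\ \log n\}\big)}.$$
Hence the known-density boundary can be attained uniformly over the class if and only if $m=O(n^{2/3}\sqrt{\log n})$, and its leading constant if and only if $m=o(n^{2/3}\log n)$. When $m\ge n^{2/3}\log^2n$, every procedure misses the known-density boundary, along a subsequence, at some fixed symmetric unimodal density. The results also hold for rectangles in any fixed dimension.

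## 1 Introduction

Locating a block with elevated mean in a long noisy sequence is well understood when the noise is standard Gaussian. The detection boundary was found in [3, 7, 11]. Jeng, Cai and Li [16] solved the identification problem for blocks of length $m=n^{o(1)}$. Kou [18] allowed polynomial lengths, and proved that a penalized scan recovers a block of height $\mu$ as soon as
$$\mu\sqrt m\ \ge\ \sqrt{2\log(en/m)}+b_n,\qquad b_n\to\infty. \tag{1}$$
For unspecified noise there are procedures based on local medians [6], and on permutations, ranks or signs [2, 21]. Section 6.2 of [18] suggests, without a theorem, that the penalized scan applied to local medians is near-optimal for long blocks as well. It leaves open whether any procedure can keep the sharpness of (1) without knowing the noise.

One might expect so. Almost all observations are pure noise, and classical adaptive estimation shows that an unknown density costs nothing to first order in estimating a shift [4, 5, 19]. Our main result is a lower bound showing that this expectation fails for long blocks. In the worst case over a class of densities with bounded score moments, not knowing the density adds a term of order
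$$\min\{m\,n^{-2/3},\ \log n\}$$
to the squared boundary. The bound holds even if the noise is known to be symmetric, unimodal and within $n^{-1/3}$ of the Gaussian density. A distribution-free scan with estimated scores matches it, up to the constant in front of this term. Thus the sharp form of (1) survives exactly up to length $n^{2/3}\sqrt{\log n}$.

We also give two examples for $m\ge n^{2/3}\log^2n$. In the first, the signal exceeds the known-density boundary by an arbitrarily large factor, yet no test that is ignorant of the density can improve on the Gaussian condition (1). In the second, one density that does not change with $n$ prevents a given procedure from attaining the known-density boundary.

Several ideas are borrowed. Klaassen [17] showed that adaptive location estimators cannot converge uniformly, and finite-sample versions of that problem are studied in [8, 13]. A nonparametric risk appears as the second-order term of a semiparametric problem in [9]. The closest lower bounds are those of Gerber and Polyanskiy [12] and Compton and Valiant [8], which we compare with ours in Section 2. Our prior of random bumps goes back to Ingster [15], and likelihood ratios are truncated as in [11]. Building one bad density in stages is the usual device of slow-convergence theorems [10]. The procedure combines the approximation sets of [18, 20] with score estimation on a separate part of the sample [5].

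Section 2 gives the procedure and the matching lower bound. Section 3 contains the examples for long blocks, Section 4 treats rectangles, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$, $\phi$ for the standard normal density, and $\tau_tu=u(\cdot-t)$. The relation $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$. Parameters, including the noise density, may depend on $n$ unless they are called fixed.

## 2 Block signal identification under an unknown noise density

We observe
$$Y_i=\mu\mathbf 1_{I^*}(i)+Z_i,\qquad i=1,\dots,n, \tag{2}$$
where $\mu>0$, $I^*$ is an interval of length $m$, and the $Z_i$ are i.i.d. with density $f$. Let $P_{f,\mu,I^*}$ denote the law of the data, and $P_f$ the law without a signal. Put
$$\lambda=\log n,\qquad L=\log\frac{en}m,\qquad \rho=\min\{m\,n^{-2/3},\lambda\}.$$
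Throughout, $m=m_n$ is a given sequence that satisfies, for a fixed $\kappa>0$,
$$\lambda^7\le m\le n^{1-\kappa}. \tag{3}$$

Fix $\eta>0$. Let $\mathcal F=\mathcal F(\eta,M)$ be the class of positive, locally absolutely continuous densities with
$$\int\Big\{|f'/f|^3+(1+|x|)^{2+\eta}(f'/f)^2\Big\}f\,dx\le M.$$
Here $M$ is any fixed number strictly larger than the value of the integral at $\phi$. The condition asks for somewhat more than finite Fisher information for location and scale. For suitable $\eta$ and $M$ it holds for the Laplace, logistic, Student and Cauchy densities.

With $g=\sqrt f$, define the signal-to-noise ratio
$$\theta_f=\sqrt m\;h(\mu),\qquad h(t)=2\|\tau_tg-g\|.$$
For fixed $f$, the ratio $h(t)^2/t^2$ tends to the Fisher information as $t\to0$. For $f=\phi$ we have $h(t)^2=8(1-e^{-t^2/8})$, so $\theta_\phi=\mu\sqrt m+o(1)$ near the boundary (1). As in [18], two intervals are compared through their similarity $s(I,J)=|I\cap J|/\sqrt{|I||J|}$, with $s(\emptyset,J)=0$.

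**Definition 1.** Fix $\alpha\in(0,1)$. A procedure $\hat I$ has *level* $\alpha$ if $P_f(\hat I\ne\emptyset)\le\alpha$ for all $f\in\mathcal F$. It is *consistent* along a sequence $(f,\mu,I^*)$ if $s(\hat I,I^*)\to1$ in probability. Tests $T_n$ with values in $[0,1]$ are *powerless* along that sequence if
$$E_{f,\mu,I^*}T_n\le E_fT_n+o(1).$$

A level $\alpha$ procedure cannot be consistent where the test $\mathbf 1\{\hat I\neq\emptyset\}$ is powerless. We therefore state lower bounds for detection and upper bounds for identification. The benchmark is a routine extension of (1).

**Proposition 2.** *Assume (2) and (3), and let $f\in\mathcal F$ be known. Let $b_n\to\infty$.*

*(a) If $\theta_f\le\sqrt{2L}-b_n$, every sequence of tests is powerless for some choice of the positions of $I^*$.*

*(b) If $\theta_f\ge\sqrt{2L}+b_n$, a level $\alpha$ procedure that uses $f$ is consistent.*

We now define a procedure $\mathcal P_n$ that uses none of $f,\mu,m,\eta,M,\kappa$. Assume $\lambda\ge2$.

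*Approximation set.* For $l\ge0$, let $d_l$ be the largest power of two not exceeding $\max(1,2^l/\lambda)$. An interval $(a,b]\subset(0,n]$ is a *grid interval of level $l$* if $2^l\le b-a<2^{l+1}$ and $d_l$ divides $a$ and $b$. Let $\mathcal I_{app}$ consist of the grid intervals $J$ with $\lambda^7/2\le|J|\le n/\lambda^7$.

*Scores.* Let $B=\lceil n^{1/3}\rceil$. For $0\le j<B$, divide $[2^j-1,2^{j+1}-1)$ and its mirror image into $\lceil B/(j+1)^2\rceil$ equal cells each. Take the training sets $A_1=(0,n/4]$ and $A_2=(3n/4,n]$. Let $\hat g_k$ be the square root of the histogram density estimate computed from $(Y_i)_{i\in A_k}$, set to zero outside the cells. For each power $t$ of $1+1/\lambda$ in $[1/n,1/\lambda]$, put
$$\psi_{k,t}(x)=\frac2t\Big(\frac{\hat g_k(x-t)}{\hat g_k(x)}-1\Big)\quad\text{clipped to }[-\lambda,\lambda].$$
A ratio with zero denominator is read as $+\infty$. The list $\Psi_k$ consists of these $O(\lambda^2)$ functions and $\arctan$.

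*Scan.* Consider all triples $(k,\psi,J)$ with $k\in\{1,2\}$, $\psi\in\Psi_k$, $J\in\mathcal I_{app}$ and $J\cap A_k=\emptyset$. Let $\bar\psi$ be the empirical mean of $(\psi(Y_i))_{i\notin A_k}$. Let $\hat\sigma$ be the larger of their empirical standard deviation and $1/\lambda$. Define
$$X(k,\psi,J)=\frac{\sum_{i\in J}(\psi(Y_i)-\bar\psi)}{\hat\sigma\sqrt{|J|}}-\sqrt{2x_J}-\frac{\lambda^2x_J}{\sqrt{|J|}},\qquad x_J=\log\frac{\lambda\Sigma}{\alpha|J|},$$
where $\Sigma$ is the sum of $|J|$ over all triples. If no triple has $X>0$, return $\hat I=\emptyset$. Otherwise let $J_0$ be the interval in a maximizing triple.

*Refinement.* Call two intervals *$r$-close* if each lies in the $r$-fold dilation of the other about its centre. Among the $J\in\mathcal I_{app}$ that are $\lambda^9$-close to $J_0$, return a maximizer $\hat I$ of
$$S(J)=\frac1{\sqrt{|J|}}\sum_{i\in J}\Big(\arctan Y_i-\frac1n\sum_{j}\arctan Y_j\Big).$$

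**Theorem 3.** *Without a signal, $\mathcal P_n$ returns $\emptyset$ with probability at least $1-\alpha$ under every i.i.d. noise law. There is a constant $C=C(\eta,M,\kappa)$ with the following property. Assume (2), (3) and $f\in\mathcal F$. If*
$$\theta_f\ge\sqrt{2L+C\rho}+b_n,\qquad b_n\to\infty,$$
*then $\mathcal P_n$ is consistent, and $1-s(\hat I,I^*)=O_p\big(\sqrt{\log\log n/\log n}\big)$.*

The main result says that the term $\rho$ is unavoidable.

**Theorem 4.** *There is a constant $c=c(\eta,M,\kappa)>0$ with the following property. Assume (3) and let $b_n\to\infty$. Then there are shifts $\mu=\mu_n$ such that every sequence of tests is powerless along some sequence $(f,\mu,I^*)$ with $f\in\mathcal F$, $|I^*|=m$ and, for all large $n$,*
$$\theta_f\ge\sqrt{2L+c\rho}-b_n.$$
*The densities can be taken smooth, symmetric, unimodal, equal to $\phi$ outside $[-3,3]$, and such that $\|f-\phi\|_\infty\le n^{-1/3}$.*

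Say that a level $\alpha$ procedure *attains the known-density boundary* if it is consistent along every sequence with $f\in\mathcal F$, $|I^*|=m$ and $\theta_f-\sqrt{2L}\to\infty$. Say that it *attains the leading constant* if it is consistent along every such sequence with $\liminf\theta_f/\sqrt{2L}>1$.

**Corollary 5.** *Assume (3). The known-density boundary can be attained if and only if $m=O(n^{2/3}\sqrt{\log n})$. The leading constant can be attained if and only if $m=o(n^{2/3}\log n)$. In each case $\mathcal P_n$ succeeds whenever any procedure does.*

**Remark.** 1) The size of $\rho$ has a simple explanation. Add to $\phi$ bumps whose width and height are of order $w\le\mu$, with random signs. The score stays bounded, and $\theta_f^2$ grows by an amount of order $mw^2$. The whole sample carries information of order $nw^3$ about each sign. If $w$ is a small multiple of $n^{-1/3}$, the signs remain mostly unknown. The proof shows that this leaves a test with only the signal-to-noise ratio of the *posterior mean* of $f$.

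2) With cumulative sums, $\mathcal P_n$ takes $n\log^{O(1)}n$ operations. Its purpose is to show that Theorem 4 is tight. Its logarithmic cutoffs were chosen to shorten the proof and are unsuitable for practical sample sizes.

Theorem 4 relates to the closest earlier lower bounds as follows.

(i) Gerber and Polyanskiy [12] classify a sample between two unrelated densities, each known only through training data. They show that the known-density sample complexity requires enough training data to estimate the densities to within their distance. For Lipschitz densities this already suggests the exponent $2/3$. Their results concern one test and hold up to constant factors. Here the two densities are translates, and the known-density *rate* is always attainable. The loss lies in the constant or in lower-order terms of a scan over polynomially many positions, so it cannot be seen at the level of rates.

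(ii) Compton and Valiant [8] use random step densities to show that the two-point Hellinger rate is unattainable when estimating the centre of an unknown symmetric unimodal law. Our densities have uniformly bounded Fisher information, and we determine the exact order of the block length at which adaptation breaks down.

## 3 Identification of long blocks

Non-Gaussian noise can make a block much easier to find than (1) indicates. For long blocks, all of this advantage can be out of reach.

**Theorem 6.** *Assume (3) and $m\ge n^{2/3}\log^2n$. Let $\mu\sqrt m=\sqrt{2L}-b_n$, where $b_n\to\infty$ and $b_n=o(\sqrt{\log n})$. For each $A>1$ there is $M'=M'(A,\eta)$ such that every sequence of tests is powerless along some sequence $(f,\mu,I^*)$ with $f\in\mathcal F(\eta,M')$ symmetric and $\theta_f\ge A\sqrt{2L}$ for all large $n$.*

By Proposition 2, these signals are identified once $f$ is revealed. The densities in Theorems 4 and 6 change with $n$. The next result shows that the sharp form of (1) also fails at a single density.

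**Theorem 7.** *Assume (3) and $m\ge n^{2/3}\log^2n$, and let $b_n=o(\sqrt{\log n})$. For every sequence of tests there is a fixed symmetric unimodal $f\in\mathcal F$ with the following property. Along a subsequence of $n$, the tests are powerless against signals with $|I^*|=m$ and*
$$\theta_f\ge\sqrt{2L}+b_n.$$

The restriction on $b_n$ cannot be relaxed, and some roughness of the score is needed. This is what the classical theory [4, 19] suggests, and we record it to delimit Theorem 7.

**Proposition 8.** *Assume (2) and (3), and fix $f\in\mathcal F$. Then $\mathcal P_n$ is consistent if $\liminf\theta_f/\sqrt{2L}>1$. If $\sqrt f$ has a weak second derivative in $L^2$, it is consistent whenever $\theta_f-\sqrt{2L}\to\infty$.*

## 4 Rectangular signals in several dimensions

Fix $d\ge1$. Let the index in (2) range over $\{1,\dots,n\}^d$, and put $N=n^d$. The support $I^*$ is now an axis-parallel rectangle with $m$ points. Replace $n$ by $N$ in (3) and in the definitions of $\lambda$, $L$ and $\rho$.

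In the procedure, $\mathcal I_{app}$ consists of the products $J$ of $d$ grid intervals with $\lambda^7/2\le|J|\le N/\lambda^7$. The training sets are $A_1=(0,n/4]^d$ and $A_2=(3n/4,n]^d$. In the definition of $B$, the range of $t$ and the average in $S(J)$, replace $n$ by $N$.

**Theorem 9.** *All results of Sections 2 and 3 hold in this model with $N$ in place of $n$, and with constants that may also depend on $d$. The lower bounds hold for any prescribed side lengths with product $m$, even if these are known.*

For an $n\times n$ image, the known-density boundary can therefore be attained over $\mathcal F$ exactly up to area of order $n^{4/3}\sqrt{\log n}$, whatever the aspect ratio.

## 5 Discussion

The constants $c$ and $C$ in Theorems 3 and 4 do not match. The theorems show that detection and identification pay a price of the same order, but not that they pay exactly the same price. Finding the sharp constant is open.

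The lower bounds use densities whose scores are bounded on compact sets but oscillate quickly. They apply to classes that control the size of the score. They do not apply to classes that also bound $f''$; compare Proposition 8. In the other direction, Theorem 3 uses more than finite Fisher information, and the critical length may be smaller for larger classes.

## Appendix

All proofs are written in dimension $d$, so they also prove Theorem 9. For $d=1$, read $N=n$. Except in the proof of the level, $n$ is large, so that $\kappa\lambda\le L\le\lambda$. Put $D_t=2(\tau_tg-g)$. Then
$$h(t)=\|D_t\|,\quad \langle D_t,g\rangle=-\tfrac14h(t)^2,\quad \tau_tf-f=gD_t+\tfrac14D_t^2,\quad \|\tau_tf-f\|_1\le h(t). \tag{4}$$

We use two concentration results besides the inequalities of Hoeffding and Efron–Stein.

* *Bernstein's inequality.* A sum of independent centred variables, bounded by $b$ and with total variance at most $V$, exceeds $\sqrt{2Vx}+bx/3$ with probability at most $e^{-x}$. The same bound holds for sampling without replacement, since by [14, Theorem 4] the moment generating function is then at most that for sampling with replacement.
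* *Agrawal's inequality* [1]. Let $\hat\pi$ be the empirical distribution of $n'$ draws from a distribution $\pi$ on $k$ points. For $\varepsilon>(k-1)/n'$,
$$P\big(\mathrm{KL}(\hat\pi\|\pi)\ge\varepsilon\big)\le e^{-n'\varepsilon}\big(e\varepsilon n'/(k-1)\big)^{k-1}.$$

### A.1 Proofs for Section 2

We begin with three lemmas on the class $\mathcal F$ and on the estimated scores.

**Lemma 10.** *The following hold uniformly over $f\in\mathcal F$ and $t>0$.*

*(a) $f(x)=O((1+|x|)^{-1-\eta})$.*

*(b) $h(t)\le\sqrt M\,t$, and $h(t)\asymp\min(t,1)\asymp E[\arctan(Z_1+t)-\arctan Z_1]$.*

*(c) $\int|\tau_tg-g|^3/\max(\tau_tg,g)\le Mt^3/8$. For $0<\varepsilon\le1$, the integral of $(\tau_tg-g)^2$ over the set $\{|\tau_tg-g|>\varepsilon\min(\tau_tg,g)\}$ is at most $Mt^3/(4\varepsilon)$.*

*Proof.* We have $\int(1+|x|)^{2+\eta}g'^2\le M/4$. Hence $g'$ is integrable and $g$ vanishes at $\pm\infty$. The Cauchy–Schwarz inequality, applied to the integral of $g'$ over a tail, gives (a).

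Next, $h(t)\le2t\|g'\|\le\sqrt Mt$ and $h(t)\le3$. By (a), a fixed bounded interval has mass at least $1/2$ under every $f\in\mathcal F$. So the expectation in (b) is at least a constant times $\min(t,1)$. By (4) it is at most $\pi h(t)/2$. This proves (b).

Since $\|(f^{1/3})'\|_3^3\le M/27$, we have $\|\tau_tf^{1/3}-f^{1/3}\|_3^3\le Mt^3/27$. The inequality $|a^{2/3}-b^{2/3}|\ge\frac23|a-b|\max(a,b)^{-1/3}$ gives the first part of (c). The second part follows because $|a-b|>\varepsilon\min(a,b)$ implies $|a-b|\ge\frac\varepsilon2\max(a,b)$. ∎

**Lemma 11.** *There is $C_1=C_1(\eta,M,d)$ such that, if $A_k\cap I^*=\emptyset$, then $\|\hat g_k-g\|\le C_1N^{-1/3}$ with probability tending to one, uniformly over $\mathcal F$.*

*Proof.* Let $\bar f$ equal the average of $f$ on each cell, and zero elsewhere. On a cell $E$, the value of $\sqrt{\bar f}$ lies between the extreme values of $g$. Therefore
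$$\int_E\big(g-\sqrt{\bar f}\big)^2\le|E|^2\int_Eg'^2.$$
If $E$ has index $j$ and $x\in E$, then $|E|\le2^j(j+1)^2/B=O((1+|x|)^{1+\eta/2}/B)$. By Lemma 10(a), the mass outside the cells is $O(2^{-\eta B})$. Hence $\|g-\sqrt{\bar f}\|^2=O(B^{-2})$.

The cells and their complement form a partition into $k'\asymp B$ sets. Let $\pi$ and $\hat\pi$ be their true and empirical probabilities. Then
$$\|\hat g_k-\sqrt{\bar f}\|^2\le\sum\big(\sqrt{\hat\pi}-\sqrt\pi\big)^2\le\mathrm{KL}(\hat\pi\|\pi).$$
By Agrawal's inequality this is at most $4k'/|A_k|=O(N^{-2/3})$, except with probability $(4e^{-3})^{k'-1}\to0$. ∎

**Lemma 12.** *For $t\le1/\lambda$, we have $\|\psi_{k,t}\,g-D_t/t\|\le6\|\hat g_k-g\|/t+\sqrt{2M/\lambda}$.*

*Proof.* Fix $x$. Write $a=g(x-t)$ and $b=g(x)$, and let $\hat a,\hat b$ be the corresponding values of $\hat g_k$. Put $\varepsilon=\lambda t/2\le1/2$. Let $r$ and $\hat r$ be the ratios $a/b$ and $\hat a/\hat b$ clipped to $[1-\varepsilon,1+\varepsilon]$. Then $\psi_{k,t}(x)=2(\hat r-1)/t$.

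If $\hat r>r$, then $\hat a\ge\hat r\hat b$ and $a\le rb$, so $(\hat r-r)b\le\hat r(b-\hat b)+(\hat a-a)$. If $\hat r<r$, these three inequalities are reversed. In both cases
$$|\hat r-r|\,b\le|\hat a-a|+2|\hat b-b|,$$
which gives the first term. Also $|rb-a|\le|a-b|\mathbf 1\{|a-b|>\varepsilon b\}$, and Lemma 10(c) gives the second term. ∎

#### Proof of Theorem 3

*Step 1: counting, and the level.* Since $d_l\ge2^l/(2\lambda)$, a window of length $z$ contains at most $4\lambda^2z/2^l$ grid intervals of level $l$. It follows that $\Sigma\le N\lambda^{O(1)}$, so
$$x_J\le\log(N/|J|)+O(\log\lambda),\qquad \lambda^2x_J/\sqrt{|J|}=o(1).$$
It also follows that at most $\lambda^{O(1)}$ members of $\mathcal I_{app}$ are $\lambda^{18}$-close to $I^*$.

Round each side of $I^*$ inward to multiples of $d_l$, where $2^l\le\text{side length}<2^{l+1}$. As $d_{l'}$ divides $d_l$ for $l'\le l$, this gives $\tilde I\in\mathcal I_{app}$ with
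$$\tilde I\subset I^*,\qquad s(\tilde I,I^*)=1-O(1/\lambda),\qquad\sqrt{2x_{\tilde I}}\le\sqrt{2L}+o(1).$$

Suppose there is no signal. Condition on the data in $A_k$ and on the multiset of the remaining data. The values $(\psi(Y_i)-\bar\psi)/\hat\sigma$, $i\in J$, are then sampled without replacement from a population with mean zero, variance at most one, and bound $2\lambda^2$. By Bernstein's inequality, $P(X(k,\psi,J)>0)\le e^{-x_J}$. These bounds sum to $\alpha/\lambda$, which proves the first assertion.

Now let a signal be present, and write $\theta=\theta_f$ and $h=h(\mu)$. Steps 2, 3 and 5 use only that $\theta\ge\sqrt{2L}$.

*Step 2: an upper bound for all triples.* Fix $k$ and condition on the data in $A_k$, whether or not they contain signal. For $\psi\in\Psi_k$, let $a$ and $\sigma^2$ be its mean and variance under $f$. Let $a+\Delta$ and $\sigma_1^2$ be those under $\tau_\mu f$. Put $\sigma_*=\max(\sigma,1/\lambda)$. By (4),
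$$|\Delta|\le\lambda h,\qquad|\sigma_1^2-\sigma^2|\le3\lambda^2h. \tag{5}$$
Apply Hoeffding's inequality to $\psi$ and $\psi^2$. With probability tending to one, for all $\psi\in\Psi_k$,
$$\bar\psi-a=O\big(\lambda hm/N+\lambda^2N^{-1/2}\big),\qquad\hat\sigma^2-\sigma_*^2=O\big(\lambda^2m/N+\lambda^3N^{-1/2}\big).$$
Let $W_J=|J|^{-1/2}\sum_{i\in J}(\psi(Y_i)-E\psi(Y_i))$ and $s_J=s(J,I^*)$. Since $|J|\le N/\lambda^7$, the first term of $X(k,\psi,J)$ equals
$$\big(1+o(1/\lambda)\big)\Big\{\frac{\sqrt m\,\Delta\,s_J+W_J}{\sigma_*}+o(1)+O(\lambda^2\theta N^{-\kappa/2})\Big\}, \tag{6}$$
uniformly in $\psi$ and $J$. By (5),
$$\operatorname{Var}(W_J/\sigma_*)\le1+3\lambda^4\theta s_J/\sqrt{|J|}\le1+5\sqrt\lambda\,\theta s_J.$$
Apply Bernstein's inequality with $x=x_J$, take a union bound, and use $\sqrt m|\Delta|/\sigma_*\le\lambda^2\theta$. With probability tending to one, all triples satisfy
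$$X(k,\psi,J)\le o(1)+O\big(\lambda^2\theta\,(s_J+N^{-\kappa/2})\big). \tag{7}$$

In Steps 3 and 4 we show that, with probability tending to one,
$$\max X\ge1+\theta/\lambda. \tag{8}$$
A rectangle that meets both training sets has at least $2^{-d}N$ points. So we can fix $k$ with $A_k\cap I^*=\emptyset$. By passing to subsequences, it suffices to treat the following two cases separately.

*Step 3: strong signals.* For $\psi=\arctan$, Lemma 10(b) gives $\Delta\ge c_1h$ for a constant $c_1>0$. Also $\sigma_*\le2$ and $W_{\tilde I}=O_p(1)$. By (6),
$$X(k,\arctan,\tilde I)\ge c_1\theta/3-2\sqrt\lambda$$
with probability tending to one. So (8) holds if $\theta\ge C_2\sqrt\lambda$, where $C_2=12/c_1$.

*Step 4: signals with $\sqrt{2L}\le\theta<C_2\sqrt\lambda$.* By Lemma 10(b), $\mu\asymp h\asymp\sqrt{\lambda/m}=O(\lambda^{-3})$. For a score $\psi=\psi_{k,t}$, put
$$y=\mu(\psi-a)g,\qquad r=\|y-D_\mu\|.$$
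The function $y$ is the projection of $\mu\psi g$ onto the orthogonal complement of $g$, and $\|y\|=\mu\sigma$. By (4) and Lemma 12,
$$r\le\frac{6\mu}t\|\hat g_k-g\|+\mu\Big\|\frac{D_t}t-\frac{D_\mu}\mu\Big\|+O\big(h/\sqrt\lambda\big). \tag{9}$$

Suppose that $r\le h/2$. Then $\sigma\ge h/(2\mu)$ is bounded away from zero. Hence $\sigma_*=\sigma$, and (5) gives $W_{\tilde I}/\sigma=O_p(1)$. Moreover,
$$2\langle y,D_\mu\rangle=\|y\|^2+h^2-r^2\ge2\|y\|\sqrt{h^2-r^2}.$$
By (4), $\Delta=\int(\psi-a)(\tau_\mu f-f)\ge\langle y,D_\mu\rangle/\mu-\lambda h^2/2$. Since $\sqrt m\,\lambda h^2\to0$, we obtain $\sqrt m\,\Delta/\sigma\ge\sqrt{\theta^2-mr^2}-o(1)$. Thus (6) gives
$$X(k,\psi,\tilde I)\ge\sqrt{\theta^2-mr^2}-\sqrt{2L}-O_p(1)\qquad\text{on the event }\{r\le h/2\}. \tag{10}$$

Now take $C=\max\{C_2^2,(24C_1)^2\}$. The hypothesis gives $C\rho\le\theta^2<C_2^2\lambda$. Therefore $\rho=mN^{-2/3}$ and $h\ge24C_1N^{-1/3}$. Choose the grid value $t$ in $[\mu,(1+1/\lambda)\mu]$. By Lemma 10(b), $\|D_t/t-D_\mu/\mu\|\le2\sqrt M/\lambda$. By (9) and Lemma 11, with probability tending to one,
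$$r\le6C_1N^{-1/3}+O(h/\sqrt\lambda)\le h/2,\qquad mr^2\le C\rho+O(1).$$
The hypothesis also gives $\theta^2-C\rho\ge(\sqrt{2L}+b_n)^2$. So the right side of (10) is at least $b_n-O_p(1)$. As $\theta/\lambda\to0$, this proves (8).

*Step 5: refinement.* By (7) and (8), with probability tending to one the scan rejects and $s(J_0,I^*)\ge\lambda^{-4}$. The similarity of two rectangles is the product of the similarities of their sides. So corresponding sides of $J_0$ and $I^*$ intersect, and their lengths differ by a factor of at most $\lambda^8$. Thus $J_0$ and $I^*$ are $3\lambda^8$-close.

Closeness factors multiply along a chain of rectangles, and $\tilde I$ is $2$-close to $I^*$. Hence $\tilde I$ is a candidate in the refinement, and every candidate is $\lambda^{18}$-close to $I^*$.

The members of $\mathcal I_{app}$ that are $\lambda^{18}$-close to $I^*$ form a nonrandom family of size $\lambda^{O(1)}$. Let $\Delta$ now refer to $\arctan$. By Hoeffding's inequality, uniformly over this family,
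$$S(J)=\sqrt m\,\Delta\,\big(s_J+O(N^{-\kappa/2})\big)+O_p\big(\sqrt{\log\lambda}\big).$$
We have $\sqrt m\,\Delta\ge c_1\sqrt{2\kappa\lambda}$ and $S(\hat I)\ge S(\tilde I)$. Therefore $1-s(\hat I,I^*)=O_p(\sqrt{\log\lambda/\lambda})$. ∎

The lower bounds need two more lemmas.

**Lemma 13.** *Let $m\mu^2=O(\lambda)$, and let $X_1,\dots,X_m$ be i.i.d. with density $\tau_\mu f$. Uniformly over $f$ in any fixed class $\mathcal F(\eta,M')$,*
$$\sum_{i=1}^m\log\frac{\tau_\mu f}f(X_i)\le\frac{\theta_f^2}2+O_p(\sqrt\lambda).$$

*Proof.* Put $y_i=1-(g/\tau_\mu g)(X_i)$, so that the $i$th summand is $-2\log(1-y_i)$. We have $Ey_i=h(\mu)^2/8$ and $Ey_i^2=h(\mu)^2/4$. By Lemma 10(c), both $E(y_i)_+^3$ and $P(|y_i|>1/2)$ are $O(\mu^3)=o(1/m)$.

For $|y|\le1/2$,
$$-2\log(1-y)\le2y+\min(y^2,1/4)+2y_+^3.$$
Summed over $i$, the first two terms on the right have mean at most $\theta_f^2/2$ and variance $O(\theta_f^2)=O(\lambda)$. The sum of the last terms is $o_p(1)$. ∎

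**Lemma 14.** *Suppose that, given some $\sigma$-field, $\Lambda_1,\dots,\Lambda_R\ge0$ are i.i.d. with mean $H$. Then*
$$E\Big|\frac1R\sum_j\Lambda_j-H\Big|\le\sqrt{EH/\lambda}+2E\big[\Lambda_1\mathbf 1\{\Lambda_1>R/\lambda\}\big].$$

*Proof.* The average of the variables $\Lambda_j\mathbf 1\{\Lambda_j\le R/\lambda\}$ has conditional variance at most $H/\lambda$. The remainder and its conditional mean contribute the second term. ∎

From now on, fix $R=\lfloor N/(m\lambda^4)\rfloor$ disjoint rectangles $I_1,\dots,I_R$ with the prescribed side lengths. They exist because the grid contains at least $2^{-d}N/m$ disjoint translates of any such rectangle. Note that $\log(R/\lambda)=L-O(\log\lambda)$.

#### Proof of Proposition 2

(a) Lemma 10(b) gives $m\mu^2=O(\lambda)$. Let $\Lambda_j=dP_{f,\mu,I_j}/dP_f$. Since $\theta_f^2/2\le L-b_n\sqrt{L/2}$, Lemma 13 shows that $P_{f,\mu,I_1}(\Lambda_1>R/\lambda)\to0$. By Lemma 14 with $H=1$, the average of the laws $P_{f,\mu,I_j}$ is within $o(1)$ of $P_f$ in total variation. So every test is powerless for some choice of $j$.

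(b) Run $\mathcal P_n$ with $g$ in place of $\hat g_k$. For $t\in[\mu,(1+1/\lambda)\mu]$, (9) gives $r=O(h/\sqrt\lambda)$, so $mr^2=O(1)$. Then (10) gives (8). The other steps are unchanged. ∎

#### The hard densities

Call $f_0$ a *base density* if it is smooth, positive, even, and equal to $\phi$ outside $\{1/2\le|x|\le3\}$. Let $F_0$ be its Fisher information, and let $g_0=\sqrt{f_0}$.

Fix a smooth function $\omega\not\equiv0$ supported in $(-1/2,1/2)$, with $\int\omega=0$ and $|\omega|,|\omega'|\le1$. For small $w>0$, let $k$ range over the $K\asymp1/w$ integers with $1\le2kw\le2$. For $\delta>0$ and $z\in[-1,1]^K$, put
$$\omega_k(x)=\omega(|x|/w-2k),\qquad f^z=f_0+\delta w\sum_kz_k\omega_k.$$
The $\omega_k$ have disjoint supports. For small $w$, each $f^z$ is again a base density, and
$$\|f^z-f_0\|_\infty\le\delta w,\qquad\|(f^z-f_0)'\|_\infty\le\delta. \tag{11}$$
In particular, all $f^z$ lie in one class $\mathcal F(\eta,M')$, with $M'$ depending only on $f_0$, $\delta$ and $\eta$.

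Let $\xi$ be uniform on $\{-1,1\}^K$. Define the mixtures $P_0=E_\xi P_{f^\xi}$ and $P_j=E_\xi P_{f^\xi,\mu,I_j}$. For signed measures, $\|\cdot\|_1$ denotes the total variation norm.

**Proposition 15.** *For every base density $f_0$ there are constants $c_0,C_0>0$ with the following property. Fix $\delta>0$ and assume (3). Suppose that $m\mu^2=O(\lambda)$, that $\mu/w$ is an odd integer, and that $Nw^3\le1$.*

*(a) Uniformly over $\xi\in\{-1,1\}^K$,*
$$\theta_{f^\xi}^2\ge mF_0\mu^2+c_0\delta^2mw^2-o(1).$$

*(b) If*
$$\big(2L-mF_0\mu^2-C_0\delta^4mNw^5\big)/\sqrt\lambda\to\infty, \tag{12}$$
*then $\|R^{-1}\sum_jP_j-P_0\|_1\to0$. Consequently, every sequence of tests is powerless along $(f^\xi,\mu,I_j)$ for some choice of $\xi$ and $j$.*

*Proof.* Constants written as $C'$ or implied by $\asymp$ depend only on $f_0$. Those implied by $O(\cdot)$ may also depend on $\delta$ and on the bound for $m\mu^2/\lambda$. The assumptions give
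$$w\le\mu,\qquad mw^2=O(\lambda),\qquad m\mu^3\to0,\qquad m^2w^6K=O(\lambda^2w)\to0.$$

*Step 1: the signal-to-noise ratio of $f^z$.* Put $u=(f^z-f_0)/g_0$. Then $\|u\|=O(w)$ and $\|2\sqrt{f^z}-2g_0-u\|=O(w^2)$.

The support of $u$ lies at distance less than $w/2$ from the even multiples of $w$. The support of $\tau_\mu u$ lies at distance less than $w/2$ from the odd multiples. Hence $\|\tau_\mu u-u\|^2=2\|u\|^2$. Since $g_0''\in L^2$, we also have $4\|\tau_\mu g_0-g_0\|^2=F_0\mu^2+O(\mu^3)$ and
$$\langle\tau_\mu g_0-g_0,\ \tau_\mu u-u\rangle=\langle2g_0-\tau_\mu g_0-\tau_{-\mu}g_0,\ u\rangle=O(\mu^2w).$$
Therefore, uniformly in $z$,
$$\theta_{f^z}^2=mF_0\mu^2+2m\|u\|^2+o(1),\qquad\|u\|^2\asymp\delta^2w^2\,\frac1K\sum_kz_k^2. \tag{13}$$
This proves (a).

*Step 2: the posterior mean.* We have $f^\xi=f_0\prod_k(1+\xi_k\delta w\omega_k/f_0)$. So, given the data $Y_G$ on a set $G$ that carries no signal, the signs $\xi_k$ are independent. Their means are
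$$t_k(G)=\tanh\sum_{i\in G}\ell_k(Y_i),\qquad\ell_k=\operatorname{artanh}(\delta w\omega_k/f_0).$$
Since $\int\omega_k=0$, both $|\int\ell_kf^\xi|$ and $\int\ell_k^2f^\xi$ are at most $v=C'\delta^2w^3$. Given $\xi$, a sum of $n'$ terms $\ell_k(Y_i)$ therefore has second moment at most $n'v+(n'v)^2$. The function $\tanh$ is bounded and $1$-Lipschitz. Hence, for signal-free sets $G\subset G'$,
$$E\big[(t_k(G')-t_k(G))^2\mid\xi\big]\le C'\delta^2w^3\,|G'\setminus G|. \tag{14}$$

Let $V$ be the complement of $\bigcup_jI_j$. Put
$$t=(t_k(V))_k,\qquad p=f^t,\qquad q=\tau_\mu p.$$
Thus $p$ is the posterior mean of the noise density given $Y_V$.

By (14) with $G=\emptyset$, the mean of $K^{-1}\sum t_k^2$ given $\xi$ is at most $C'\delta^2Nw^3$. Changing one observation changes this average by $O(w/K)=O(w^2)$. By the Efron–Stein inequality, its variance given $\xi$ is $O(Nw^4)=O(w)$. Since $mw^2\sqrt w\to0$, (13) gives
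$$\theta_p^2\le mF_0\mu^2+C_0\delta^4mNw^5+o_p(1) \tag{15}$$
for a constant $C_0$ that depends only on $f_0$.

*Step 3: the plug-in likelihood ratios have mean close to one.* Put
$$\Lambda_j=\prod_{i\in I_j}\frac qp(Y_i),\qquad\zeta_k=\xi_k-t_k,\qquad\chi_k=\frac{\delta w\,\omega_k}p.$$
Then $f^\xi/p=1+\sum_k\zeta_k\chi_k$ and $|\zeta_k|\le2$.

By (11), $q/p$ has Lipschitz constant $O(1)$ on $[-3,3]$. The function $\omega_k$ integrates to zero over each of the two intervals of length $w$ that carry it. Hence
$$\int\chi_k\,q=O(w^3),\qquad\int(\tau_\mu\chi_k)\,q=0,\qquad\int\chi_k^2\,q+\int(\tau_\mu\chi_k)^2q=O(w^3). \tag{16}$$

Under $P_0$ and given $(\xi,Y_V)$, the $\Lambda_j$ are i.i.d. with mean
$$H=\Big(1+\sum_k\zeta_k\int\chi_kq\Big)^m.$$
Given $Y_V$, the $\zeta_k$ are independent and centred. So $EH\ge1$ by Jensen's inequality. By $1+x\le e^x$ and Hoeffding's lemma, $EH^2\le\exp(O(m^2w^6K))\to1$. Thus
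$$E(H-1)^2\to0. \tag{17}$$

*Step 4: the plug-in likelihood ratios approximate the true ones.* Define a law $Q_j$ as follows. The data outside $I_j$ have the same law as under $P_0$, which is also their law under $P_j$. Given those data, the observations in $I_j$ are i.i.d. with density $q$. Let $\Lambda_jP_0$ be the measure with density $\Lambda_j$ with respect to $P_0$. We claim that
$$\|P_j-Q_j\|_1\to0,\qquad\|\Lambda_jP_0-Q_j\|_1\to0. \tag{18}$$
By symmetry, these norms do not depend on $j$.

Condition on the data outside $I_j$. Under the posterior, the $\zeta_k$ are independent with means $\nu_k=t_k(I_j^c)-t_k(V)$. Write $E_\zeta$ for the posterior expectation. Each of the two measures in (18) has a density with respect to $Q_j$ of the form
$$\Gamma=E_\zeta\prod_{i\in I_j}\Big(1+\sum_k\zeta_k\tilde\chi_k(Y_i)\Big).$$
Here $\tilde\chi_k=\tau_\mu\chi_k$ for $P_j$, and $\tilde\chi_k=\chi_k$ for $\Lambda_jP_0$. All the factors are positive, and the $\tilde\chi_k$ have disjoint supports.

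Let $a_k=\int\tilde\chi_kq$ and $\beta_k=\int\tilde\chi_k^2q$. Both are $O(w^3)$ by (16). Put
$$\varepsilon=mw^3\sum_k|\nu_k|+m^2w^6K.$$
Let $E_q$ denote integration over the observations in $I_j$. Bernoulli's inequality gives
$$E_q\Gamma=E_\zeta\Big(1+\sum_k\zeta_ka_k\Big)^m\ge1+m\sum_k\nu_ka_k\ge1-O(\varepsilon).$$
If $\zeta'$ is an independent copy of $\zeta$, then
$$E_q\Gamma^2=E_{\zeta,\zeta'}\Big(1+\sum_k\big[(\zeta_k+\zeta_k')a_k+\zeta_k\zeta_k'\beta_k\big]\Big)^m\le e^{O(\varepsilon)}.$$
The last step uses $1+x\le e^x$ and Hoeffding's lemma. Indeed, the bracketed terms are independent, are of size $O(w^3)$, and have means $O(w^3|\nu_k|)$. It follows that $E_q(\Gamma-1)^2\le e^{O(\varepsilon)}-1+O(\varepsilon)$.

Now $|I_j^c\setminus V|\le N/\lambda^4$. So (14) gives $E|\nu_k|=O(\lambda^{-2})$, and
$$E\varepsilon=O(mw^2\lambda^{-2})+o(1)\to0.$$
Hence $E_q(\Gamma-1)^2\to0$ in probability. Since $(1-\Gamma)_+\le1$, this implies $E_{Q_j}(1-\Gamma)_+\to0$. Finally,
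$$E_{Q_j}|\Gamma-1|=2E_{Q_j}(1-\Gamma)_++E_{Q_j}\Gamma-1.$$
The total mass $E_{Q_j}\Gamma$ is $1$ for $P_j$. For $\Lambda_jP_0$ it is $EH$, which tends to $1$ by (17). This proves (18).

*Step 5: averaging over positions.* Under $Q_1$, condition on $Y_V$ and apply Lemma 13 to the density $p$. By (15) and (12),
$$Q_1(\Lambda_1>R/\lambda)\to0.$$
By (18), $E_{P_0}[\Lambda_1\mathbf 1\{\Lambda_1>R/\lambda\}]\to0$. Lemma 14 and (17) now give $E_{P_0}|R^{-1}\sum_j\Lambda_j-1|\to0$. Using (18) once more,
$$\Big\|\frac1R\sum_jP_j-P_0\Big\|_1\le\|P_1-\Lambda_1P_0\|_1+E_{P_0}\Big|\frac1R\sum_j\Lambda_j-1\Big|\to0.$$
For any test $T$, the average of $E_{f^\xi,\mu,I_j}T-E_{f^\xi}T$ over $(\xi,j)$ is at most this norm. Some pair $(\xi,j)$ does not exceed the average. ∎

#### Proof of Theorem 4

The constant $M$ exceeds the value of the defining integral at $\phi$. Also, $\phi$ and $|\phi'|$ are bounded below on $\{1/2\le|x|\le3\}$. So there is $\delta_*\in(0,1)$ with the following property: every even $C^1$ density $f$ that equals $\phi$ off this set and satisfies
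$$\|f-\phi\|_\infty\le\delta_*,\qquad\|f'-\phi'\|_\infty\le\delta_* \tag{19}$$
is unimodal and belongs to $\mathcal F$.

Apply Proposition 15 with $f_0=\phi$, so that $F_0=1$. Fix $\delta\le\delta_*$ with $c_0\delta^2\le9$. Then fix $\epsilon\in(0,1)$ with $C_0\delta^2\epsilon^3\le c_0/18$. Decreasing $b_n$ strengthens the theorem, so we may assume that $b_n\le\lambda^{1/4}$. Put
$$w_0=\min\{\epsilon N^{-1/3},\sqrt{L/m}\},\qquad\gamma=c_0\delta^2mw_0^2/18,\qquad m\mu^2=2L-\gamma-b_n\sqrt L.$$
Then $\gamma\le L/2$, so $\mu\ge w_0$ for large $n$. The interval $[\mu/w_0,3\mu/w_0]$ therefore contains an odd integer. Choose $w\in[w_0/3,w_0]$ with $\mu/w$ odd.

We have $Nw^3\le\epsilon^3$ and $C_0\delta^4mNw^5\le\gamma$. So (12) holds, and every sequence of tests is powerless along some sequence $(f^\xi,\mu,I_j)$. By (11) and (19), the densities $f^\xi$ have the stated properties.

Since $c_0\delta^2mw^2\ge2\gamma$, Proposition 15(a) gives
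$$\theta_{f^\xi}^2\ge2L+\gamma-b_n\sqrt L-o(1).$$
Hence $\theta_{f^\xi}\ge\sqrt{2L+\gamma}-b_n$ for large $n$. Finally, $\gamma\ge c\rho$ with $c=c_0\delta^2\min(\epsilon^2,\kappa)/18$. ∎

#### Proof of Corollary 5

For each fixed $a>0$ we have $\sqrt{2L+a\rho}-\sqrt{2L}\asymp\rho/\sqrt\lambda$. This is bounded exactly when $m=O(N^{2/3}\sqrt\lambda)$, and it is $o(\sqrt L)$ exactly when $m=o(N^{2/3}\lambda)$. So Theorem 3 gives sufficiency.

If either condition fails, pass to a subsequence on which $\rho/\sqrt\lambda\to\infty$, or on which $\rho/\lambda$ is bounded away from zero, respectively. Apply Theorem 4 along it with $b_n=\frac12(\sqrt{2L+c\rho}-\sqrt{2L})$ to the test $\mathbf 1\{\hat I\ne\emptyset\}$. ∎

### A.2 Proofs for Section 3

In the next two proofs we take $w=\mu$. If $m\ge N^{2/3}\lambda^2$ and $m\mu^2=O(\lambda)$, then
$$Nw^3=O(\lambda^{-3/2}),\qquad mNw^5=O(\lambda^{-1/2}). \tag{20}$$

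#### Proof of Theorem 6

Apply Proposition 15 with $f_0=\phi$ and $c_0\delta^2=A^2$. We have $2L-m\mu^2\ge b_n\sqrt{2L}$, so (20) implies (12). Part (a) gives $\theta_{f^\xi}^2\ge(1+A^2-o(1))\,2L$. By (11), all the densities $f^\xi$ lie in a class $\mathcal F(\eta,M')$ with $M'$ depending only on $A$ and $\eta$. ∎

#### Proof of Theorem 7

Let $T_n$ be the given tests. We construct base densities $f^{(0)}=\phi,f^{(1)},f^{(2)},\dots$ and sample sizes $n_1<n_2<\cdots$.

At stage $j$, apply Proposition 15 with $f_0=f^{(j-1)}$, $\delta=\delta_j=2^{-j}\delta_*$ and
$$m\mu^2=\frac{2L}{F_0+c_0\delta_j^2/2}.$$
Here $F_0$ and $c_0$ refer to $f^{(j-1)}$ and stay fixed as $n\to\infty$. Condition (12) holds by (20). By part (a), $\liminf_n\min_\xi\theta_{f^\xi}^2/(2L)>1$.

Recall that $b_n=o(\sqrt L)$. So for every sufficiently large $n=n_j$ there are a density $f^{(j)}=f^\xi$, a shift $\mu_j$ and a rectangle $I^{(j)}$ such that $f=f^{(j)}$ satisfies
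$$\theta_f>\sqrt{2L}+b_{n_j},\qquad E_{f,\mu_j,I^{(j)}}T_{n_j}-E_fT_{n_j}<1/j. \tag{21}$$
Once $n_j$, $\mu_j$ and $I^{(j)}$ are fixed, the left sides of (21) are continuous in $f$ for the $L^1$ norm. Hence (21) holds for all densities within some $L^1$ distance $r_j>0$ of $f^{(j)}$.

The perturbation at stage $j$ has $L^1$ norm at most $6\delta_j\mu_j$, which tends to zero as $n_j\to\infty$. We may therefore choose $n_j$ so large that $\mu_j\le1$ and, for $j\ge2$,
$$\|f^{(j)}-f^{(j-1)}\|_1\le2^{-j}\min_{i<j}r_i.$$
By (11), the densities $f^{(j)}$ and their derivatives converge uniformly. The limit $f$ is an even $C^1$ density that equals $\phi$ off $\{1/2\le|x|\le3\}$ and satisfies (19). So it is unimodal and belongs to $\mathcal F$. Also $\|f-f^{(j)}\|_1<r_j$ for every $j$. Thus $f$ satisfies (21) for every $j$. ∎

#### Proof of Proposition 8

Only the end of Step 4 in the proof of Theorem 3 changes. Take for $t$ the largest grid value, so that $t\asymp1/\lambda$. By Lemma 11, the first term in (9) is $O(\mu\lambda N^{-1/3})=o(h/\sqrt\lambda)$ with probability tending to one.

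For fixed $f$, both $D_t/t$ and $D_\mu/\mu$ converge to $-2g'$ in $L^2$. Hence $r=o(h)$, and (10) gives (8) when $\liminf\theta_f/\sqrt{2L}>1$.

If $g''\in L^2$, then $\|D_t/t-D_\mu/\mu\|\le(t+\mu)\|g''\|=O(1/\lambda)$. Hence $mr^2=O(1)$, and (10) gives (8) when $\theta_f-\sqrt{2L}\to\infty$. ∎
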